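# Mean Testing under Truncation with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of high-dimensional mean testing when the truncation set reacts to the data. Samples arrive in $k$ rounds, and before each round an adversary may choose a new set hiding an $\varepsilon$-fraction of the mass. For $k=1$ and bounded $p$-th directional moments, Wang, Oliveira and Gouleakis showed that $O(\sqrt d/\alpha^2)$ samples detect a signal $\alpha\gtrsim\varepsilon^{1-1/p}$. We prove that this rate does not survive feedback, even for Gaussians. The sample complexity first grows as $\sqrt{kd}/\alpha^2$ and eventually saturates at
$$
\frac{d\varepsilon^2}{\alpha^4}\quad(p\ge4),\qquad \frac{d\varepsilon^2}{\alpha^{3p/(p-1)}}\quad(2<p<4),\qquad \frac{d\varepsilon}{\alpha^4}\quad(p=2).
$$
For every $k$, linear-time tests match our lower bounds up to constants when $p=2$, and up to logarithms in $1/\varepsilon$ when $p\ge3$ or the dimension is large. For $2<p<\infty$, feedback is still polynomially less harmful than deletion with knowledge of the whole sample. This separation is absent for Gaussians.

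## 1 Introduction

Testing a mean is cheaper than learning it, and truncation need not change this. Wang, Oliveira and Gouleakis (2026) consider
$$
H_0:\mu_P=0\qquad\text{versus}\qquad H_1:\|\mu_P\|\ge\alpha,
$$
given samples from $P(\cdot\mid S)$ for an unknown set with $P(S)\ge1-\varepsilon$. When the directional $p$-th moments are at most one, they show that testing is impossible below a floor $\alpha\asymp\varepsilon^{1-1/p}$. A constant factor above the floor, the classical $O(\sqrt d/\alpha^2)$ samples suffice.

Their set is adversarial, but it is chosen once. In the applications they mention, such as controlled sensing, the acceptance region may be adjusted after some data have been collected. Every observation then still comes from an $\varepsilon$-truncation of $P$, and their bias bound still applies to it. This leads to our question: *how far does the $\sqrt d$ rate extend when the truncation set may depend on earlier samples?*

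We let the set be chosen $k$ times, so that $k=1$ is the original model. Write
$$
q=\frac p{p-1},\qquad A=\frac{\sqrt{kd}}{\alpha^2},\qquad B=\frac{d\varepsilon^2}{\alpha^4}.
$$

**Table 1.** Phase diagram above the floor. The sample complexity is $\sqrt d/\alpha^2$ plus the smallest entry in the row. Theorem 8 specifies the logarithmic factors and the condition on $d$ needed for $2<p<3$.

| | Few rounds | Intermediate | Many rounds |
|---|---|---|---|
| $p\ge4$ | $A$ | none | $d\varepsilon^2/\alpha^4$ |
| $2<p<4$ | $A$ | $A^{2-p/2}B^{p/2-1}$ | $d\varepsilon^2/\alpha^{3q}$ |
| $p=2$ | $A$ | none | $d\varepsilon/\alpha^4$ |

Our first contribution is the set of lower bounds in Table 1. The adversary computes the tester's posterior estimate of the mean, and uses truncation to erase all information along that one direction. The estimate is mostly noise, so the signal in its direction is tiny and cheap to erase. Different rounds then become nearly uncorrelated.

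**Informal Theorem (Price of Feedback).** *With $k$ rounds, every test pays a factor of order $\sqrt k$ until the sample size is linear in $d$. Beyond that point, additional rounds matter only for $p<4$, up to logarithmic factors (Theorems 6–8).*

Our second contribution is a matching test. It divides space into shells according to the norm and measures them at different times, outermost first. The adversary must therefore decide which long vectors to remove before seeing the noise in the short ones. No such protection exists against an adversary who sees the whole sample.

**Informal Theorem (Feedback versus Hindsight).** *For every $2<p<\infty$ and large $d$, unlimited feedback costs polynomially fewer samples, in $1/\alpha$, than deletion in hindsight (Section 5).*

## 2 Related Work

**Mean testing under truncation.** Without truncation, Gaussian mean testing takes $\Theta(\sqrt d/\alpha^2)$ samples (Baraud, 2002). Canonne et al. (2025) introduced the truncated Gaussian problem, and Wang et al. (2026) extended it to moment classes and to median-regular distributions. Both papers fix the set in advance. Their linear lower bounds need a signal small enough for truncation to cancel it. Ours apply to signals arbitrarily far above that scale.

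**Contamination.** When an adversary sees a whole Gaussian sample and replaces an $\varepsilon$-fraction of it, the complexity is $\tilde\Theta(\sqrt d/\alpha^2+d\varepsilon^2/\alpha^4)$ (Narayanan, 2022; Canonne et al., 2023). This is the closest earlier rate, and the idea of attacking along the empirical mean comes from that work. We obtain the same Gaussian lower bound with no insertions, no view of the future and at most $d$ choices of the set. Tang et al. (2026) give robust tests for heavy-tailed distributions with independent coordinates. Their contamination varies in time, but the observations are independent.

**Degrees of adaptivity.** Blanc et al. (2022) and Blanc and Valiant (2024) compare oblivious and fully adaptive adversaries up to polynomial overhead. Our model with unlimited rounds is a case of the smoothed adaptive adversary of Haghtalab et al. (2021), here with an unknown base measure. For convex hypotheses, sequential adaptivity does not change the optimal error exponents (Brandão et al., 2014), but our alternative is not convex. Online and offline adversaries have been separated in query complexity (Kelman et al., 2024) and in computationally efficient learning (Blanc et al., 2025).

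**Techniques.** A $\sqrt k$ loss also appears when $k$ studies each report only a local test statistic (Vuursteen et al., 2023). In our lower bound the tester has all the data, and feedback forces the loss. Truncating nearby Gaussians to their common part with a fine random set follows the impossibility argument of Daskalakis et al. (2018). Our instance for $p=2$ adapts that of Paninski (2008). Section 5 uses the coupling method of Acharya et al. (2018).

## 3 Notations and Preliminaries

**Notations.** Fix $p\ge2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$. We consider distributions on $\mathbb R^d$ with
$$
\nu_{P,p}:=\sup_{\|u\|=1}\big(\mathbb E|\langle u,X-\mu_P\rangle|^p\big)^{1/p}\le1 .
$$
A general bound $\nu$ is handled by replacing $\alpha$ with $\alpha/\nu$. Unless stated otherwise, the signal is above the floor:
$$
0<\alpha\le c,\qquad 0<\varepsilon\le c\,\alpha^q. \tag{3.1}
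$$
We write $\mu=\mu_P$, $L=\log(1/\varepsilon)$ and $s_*=\alpha^{-1/(p-1)}$. Let $L_p=L$ for $p\ne4$ and $L_4=L^2$. For $p>2$, the rate is
$$
N=\frac{\sqrt d}{\alpha^2}+\max_{1\le s\le s_*}\min\{s^{2-p}A,\;s^{4-p}B\}. \tag{3.2}
$$
The two expressions in the minimum cross at $s_0=\sqrt{A/B}$. Evaluating (3.2) gives the first two rows of Table 1.

**Definition 1 (Truncation with Feedback).** The times $1,\dots,n$ are divided into consecutive rounds of length $\ell=\lceil n/k\rceil$, the last possibly shorter. For $k=\infty$, put $\ell=1$. Before each round, a randomized adversary who knows $P$ and the earlier samples chooses a set $S$ with $P(S)\ge1-\varepsilon$. The samples of that round are i.i.d. from $P(\cdot\mid S)$.

The tester knows the parameters, sees the samples in order and has private randomness. Let $n^*$ be the least $n$ for which some test has error at most $1/3$, for every $P$ in either hypothesis and every adversary.

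Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$ and the adversary's random seed, and let $S_i$ be the set in force at time $i$. Given $\mathcal F_{i-1}$, the law of $X_i$ is $(1+h_i)P$, where
$$
h_i=\frac{\mathbf 1_{S_i}}{P(S_i)}-1,\qquad |h_i|\le1,\qquad \int|h_i|\,dP\le2\varepsilon. \tag{3.3}
$$

**Moment bounds.** Put $D=1+\|\mu\|$ and $\beta=\max\{\alpha,\|\mu\|\}$, so that $D\alpha\le2\beta$. The first part of the next lemma is the bias argument of Wang et al. (2026).

**Lemma 2 (Moment Bounds).**

1. *If $|h|\le1$, then $\|\int x\,h(x)\,dP\|\le D(\int|h|\,dP)^{1/q}$.*
2. *For every set $R$ and unit vector $u$, $\int_R\langle u,x\rangle^2dP\le D^2P(R)^{1-2/p}$.*
3. *If $\|\mu\|\le20\sqrt d$, then $\int\|x\|^pdP\le(21\sqrt d)^p$.*

*Proof.* For unit $u$, the $L^p$ norm of $\langle u,X\rangle$ is at most $D$. Hölder's inequality gives parts 1 and 2. Summing over coordinates shows that the $L^{p/2}$ norm of $\|X-\mu\|^2$ is at most $d$, which gives part 3. ∎

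## 4 Mean Testing under Feedback

### 4.1 The Feedback Bias

We begin with a heuristic. In the statistic $\sum_{j<i}\langle X_j,X_i\rangle$, the truncation bias of $X_i$ is multiplied by the noise in the earlier samples. For a fixed set this product has mean zero. With feedback, the adversary can align the two factors.

Points of norm $s'\sqrt d$ have mass at most about $s'^{-p}$. Suppose that they are read first, and that the adversary then removes mass $\varepsilon$ among points of norm $s\sqrt d$. The normalized statistic moves by about $\varepsilon s\,s'^{\,1-p/2}\sqrt{d/n}$. If we arrange that $s\le s'$ always holds, this is at most $\varepsilon s'^{\,2-p/2}\sqrt{d/n}$. The exponent changes sign at $p=4$.

### 4.2 A Statistic That Reads Long Vectors First

A *schedule* consists of disjoint time intervals $I_a$, called blocks, of lengths $n_a$, together with disjoint regions $R_a\subseteq\mathbb R^d$. Define
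$$
Y_i=\frac{X_i\mathbf 1\{X_i\in R_a\}}{n_a}\quad(i\in I_a),\qquad F=2\sum_{j<i}w_{ij}\langle Y_i,Y_j\rangle ,
$$
where sums run over scheduled times.

The earliest block may be declared *restricted*, in which case we denote its data by $I_\circ,n_\circ,R_\circ$. It must be a union of rounds of full length $\ell\ge2$. For $i,j\in I_\circ$, set $w_{ij}=n_\circ/(\ell-1)$ if they lie in the same round, and $w_{ij}=0$ otherwise. All other weights equal $1$.

We use four schedules.

- **(a)** One unrestricted block $\{1,\dots,n\}$, with region $\mathbb R^d$. This is the usual U-statistic, up to normalization.
- **(b)** One restricted block containing all full rounds, with region $\mathbb R^d$.
- **(c)** For $p>2$ and $n\ge10(J+1)$, the regions are $R_0=\{\|x\|\le\sqrt d\}$ and $R_a=\{2^{a-1}\sqrt d<\|x\|\le2^a\sqrt d\}$ for $1\le a\le J$. The lengths are
$$
n_a=\left\lceil\frac n{40}\left(\frac1{(a+1)^2}+\frac1{(J-a+1)^2}+\frac1{J+1}\right)\right\rceil ,
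$$
and their sum is at most $n/4$. The blocks are consecutive, **in the order $I_J,\dots,I_0$**. They start just after time $\lceil n/2\rceil+U$, where $U$ is private and uniform on $\{0,\dots,\lfloor n/5\rfloor\}$.
- **(d)** For $2\le\ell\le n/2$, schedule (c) preceded by a restricted block $I_{J+1}$. This block consists of the first $\lfloor n/(2\ell)\rfloor$ rounds and has region $R_{J+1}=\{\|x\|>2^J\sqrt d\}$.

In (b) and (d) we have $n_\circ\ge n/4$. The offset $U$ prevents the adversary from spending its whole budget on each shell in turn.

The test rejects when $\|X_1\|>10\sqrt d$ or $F>\alpha^2/2$. Running sums compute it in time $O(nd)$.

### 4.3 Error Control

Let $y_i=\mathbb E[Y_i\mid\mathcal F_{i-1},U]$, and let $\bar y_i$ be its value without truncation. Put $b_i=y_i-\bar y_i$, $\xi_i=Y_i-y_i$ and $M_i=\sum_{j\le i}\xi_j$. The feedback bias is
$$
\Delta=\sum_{i\notin I_\circ}\langle b_i,M_{i-1}\rangle .
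$$
Both of the following lemmas assume $\|\mu\|\le20\sqrt d$.

**Lemma 3 (Fluctuations).** *Suppose $n\ge C\sqrt d/\alpha^2$. Assume also $n\ge CA$ for schedule (b), $2^J\ge Cs_*$ for (c), and $n\ge C2^{-J(p-2)}A$ for (d). Then, with probability at least $0.9$,*
$$
\big|F-2\Delta-\|\mu\|^2\big|\le\beta^2/4 .
$$

**Lemma 4 (Feedback Bias).** *For schedule (a), $\mathbb E|\Delta|\lesssim D^2\varepsilon^{1/q}\sqrt{d/n}$. For (b), $\Delta=0$. For (c) and (d),*
$$
\mathbb E|\Delta|\lesssim D\varepsilon\sqrt{\frac{\Lambda L\,2^{J(4-p)_+}d}{n}}+D\sqrt d\left(\frac{\varepsilon(J+1)}n\right)^{1/q},
$$
*where $\Lambda=J+1$ if $p=4$, and $\Lambda=1$ otherwise.*

### 4.4 Achievable Testing Rates

**Theorem 5 (Testing under Feedback).** *Each of the following conditions is sufficient for testing with error at most $1/3$:*

1. *$n\ge CA$;*
2. *$n\ge C\big(\sqrt d/\alpha^2+d\varepsilon^{2/q}/\alpha^4\big)$;*
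3. *$p>2$ and $n\ge CL_p\big(N+\varepsilon d^{q/2}/\alpha^{2q}\big)$.*

Appendix A proves the two lemmas and the theorem.

### 4.5 Information-Theoretic Lower Bounds

**Theorem 6 (Erasing One Direction).** *In place of (3.1), assume only $1\le s\le cs_*$ and $0<\varepsilon\le\alpha/s$. Then*
$$
n^*\gtrsim\frac{\sqrt d}{\alpha^2}+\min\{s^{2-p}A,\;s^{4-p}B\}.
$$
*For $s=1$, the bound holds already for Gaussians with a known spherical covariance.*

**Theorem 7 (Erasing Collisions).** *If $p=2$, then $n^*\gtrsim\sqrt d/\alpha^2+\min\{A,\;d\varepsilon/\alpha^4\}$.*

The proofs are in Appendix B. Combining the bounds gives our main result.

**Theorem 8 (Sample Complexity under Feedback).** *Assume (3.1), and let $1\le k\le\infty$. If $p=2$, then*
$$
n^*\asymp\frac{\sqrt d}{\alpha^2}+\min\left\{\frac{\sqrt{kd}}{\alpha^2},\frac{d\varepsilon}{\alpha^4}\right\}.
$$
*If $p>2$, then $n^*\gtrsim N$. Moreover $n^*\lesssim L_pN$, provided that $p\ge3$ or $d\ge\alpha^4\varepsilon^{-2/(2-q)}$. For every $p\ge2$, we have $n^*\asymp\sqrt{kd}/\alpha^2$ whenever $k\le d\varepsilon^4/\alpha^4$.*

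*Proof.* The case $p=2$ follows from Theorems 5 and 7. The condition $k\le d\varepsilon^4/\alpha^4$ means $A\le B$, and there Theorem 5(1) matches Theorem 6 with $s=1$.

Let $p>2$. Since $\varepsilon\le\alpha^q=\alpha/s_*$, Theorem 6 applies to all $1\le s\le cs_*$. Restricting (3.2) to this range loses only a constant, so $n^*\gtrsim N$.

For the upper bound we may assume $A>B$, so that $N\ge\sqrt d/\alpha^2+B$. The extra term in Theorem 5(3) equals
$$
\frac{\varepsilon d^{q/2}}{\alpha^{2q}}=\varepsilon^{3-2q}\left(\frac{\sqrt d}{\alpha^2}\right)^{2-q}B^{q-1}.
$$
If $p\ge3$, then $q\le3/2$ and this is at most $N$. Under the stated condition on $d$, it is at most $B$. ∎

### 4.6 Discussion: The Feedback Barrier

Feedback leaves the order of the detectability floor unchanged, but it raises the cost of testing above the floor. For fixed $\alpha$ and $\varepsilon$ satisfying (3.1), and $d\to\infty$, the sample complexity has order $\sqrt{d\min\{k,d\}}$. The $\sqrt d$ rate therefore holds exactly when the number of rounds is bounded.

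Spherical Gaussians satisfy the directional median regularity of Wang et al. (2026). That assumption lowers the floor, but by Theorem 6 it cannot remove this barrier.

## 5 Feedback versus Hindsight

A *hindsight* adversary sees $n$ i.i.d. draws from $P$ and deletes at most $\varepsilon n$ of them. The tester receives the rest in order. For Gaussians, Theorem 6 already reaches the strong contamination rate of Narayanan (2022) and Canonne et al. (2023). Hindsight therefore gains at most logarithmic factors in the range they cover. With heavy tails it gains more.

**Proposition 9 (Deletion in Hindsight).** *Under (3.1), every test against a hindsight adversary needs $n\gtrsim d\varepsilon^2/\alpha^{2+2q}$.*

The short proof, in Appendix C, deletes long vectors according to the noise in the short ones. This is the attack that our schedule prevents.

For $p>2$ and large $d$, Theorem 8 with $k=\infty$ gives $n^*\lesssim L_p\,d\varepsilon^2/\alpha^{\max\{4,3q\}}$. Hindsight thus costs more than unlimited feedback by a factor of at least
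$$
c\,\alpha^{-\min\{2q-2,\;2-q\}}/L_p .
$$
For example, take $p=4$ and a signal within a constant factor of the floor. Feedback then costs $\tilde\Theta(d/\alpha^{4/3})$ samples, while hindsight costs $\Omega(d/\alpha^2)$.

## 6 Conclusion and Open Directions

The $\sqrt d$ rate under truncation depends on how often the set can react to the data. We have determined this dependence, including a change of exponent at four moments and a separate rate at two moments.

Two gaps remain in Theorem 8. We do not know whether the factor $L_p$ is necessary. For $2<p<3$, we do not know whether the extra term in Theorem 5(3) is needed in moderate dimension. It would also be natural to let the adversary choose the times at which the set changes, or insert points as well as remove them.

## Appendix A. Proofs of the Upper Bounds

All martingale statements below are conditional on $U$. For $i\in I_a$, put
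$$
v_i=2D^2P(R_a)^{1-2/p}/n_a^2 .
$$
By (3.3) and Lemma 2, $v_i$ bounds the conditional second moments of $\langle u,Y_i\rangle$ and $\langle u,\xi_i\rangle$ for every unit vector $u$. It also bounds $\|y_i\|^2$ and $\|\bar y_i\|^2$.

In schedules (c) and (d), Markov's inequality gives $P(R_a)\lesssim2^{-ap}$ for $0\le a\le J+1$. There we also have $p>2$ and $n_a\gtrsim n/(a+1)^2$. Hence, in all four schedules,
$$
V:=\sum_iv_i\lesssim D^2/n. \tag{A.1}
$$

Define
$$
\hat\varepsilon=\sum_a\frac1{n_a}\sum_{i\in I_a}\int_{R_a}|h_i|\,dP .
$$
Any single block contributes at most $2\varepsilon$. For the randomly placed blocks, $U$ is independent of the functions $h_i$, and $\Pr(i\in I_a)\le5n_a/n$. Their regions are disjoint, so together they contribute at most $10\varepsilon$ in expectation. Thus
$$
\mathbb E\hat\varepsilon\le12\varepsilon. \tag{A.2}
$$

### A.1 Proof of Lemma 3

Put $\kappa=1/400$. By (A.1) and $D\alpha\le2\beta$, a large $C$ ensures $\sqrt d\,V\le\kappa^2\beta^2$.

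**Conditional means.** The vector $\bar\mu=\sum_i\bar y_i$ equals $\mu$, except in schedule (c). There, Lemma 2 gives $\|\bar\mu-\mu\|\lesssim D2^{-J(p-1)}$. In every case, therefore, $\|\bar\mu-\mu\|\le\kappa\beta$.

Each partial sum of the $b_i$ has the form $\int x\,h\,dP$, where $|h|\le1$ and $\int|h|\,dP\le\hat\varepsilon$. By (A.2), the event $E=\{\hat\varepsilon\le1200\varepsilon\}$ has probability at least $0.99$. On $E$, Lemma 2 and (3.1) bound all these partial sums in norm by $\kappa\beta$.

During round $t$ of a restricted block, $y_i=\zeta_t/n_\circ$ for a vector $\zeta_t$ determined before that round. The same lemma gives $\|\zeta_t-\int_{R_\circ}x\,dP\|\le\kappa\beta$.

**Expansion.** Substituting $Y_i=y_i+\xi_i$ gives $F=F_0+2F_1+2F_2+2\Delta$, where
$$
F_0=\Big\|\sum_iy_i\Big\|^2-\sum_{i\notin I_\circ}\|y_i\|^2+\operatorname{avg}_t\|\zeta_t-\bar\zeta\|^2,
$$
$$
F_1=\sum_j\langle\xi_j,z_j\rangle,\qquad F_2=\sum_{j<i}w_{ij}\langle\xi_i,\xi_j\rangle .
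$$
Here $\bar\zeta=\operatorname{avg}_t\zeta_t$, and the last term of $F_0$ is absent if there is no restricted block. The coefficients in $F_1$ are
$$
z_j=\begin{cases}\bar\mu-\bar y_j+\sum_{i<j}b_i,& j\notin I_\circ,\\[2pt] \bar\mu+\zeta_t-\int_{R_\circ}x\,dP,& j\text{ in round }t\text{ of }I_\circ.\end{cases}
$$
In both cases $z_j$ is $\mathcal F_{j-1}$-measurable.

**The three terms.** On $E$ we have $\|\sum_iy_i-\mu\|\le2\kappa\beta$. The other two terms of $F_0$ are each at most $\kappa^2\beta^2$ in absolute value. Hence $|F_0-\|\mu\|^2|\le10\kappa\beta^2$.

Also on $E$, every $\|z_j\|\le2\beta$. So $F_1$ agrees there with the martingale $\sum_j\langle\xi_j,z_j\rangle\mathbf 1\{\|z_j\|\le2\beta\}$, whose second moment is at most $4\beta^2V\le4\kappa^2\beta^4$.

For $F_2$, use orthogonality of martingale differences, first in $i$ and then in $j$:
$$
\mathbb EF_2^2\le d\sum_{j<i}w_{ij}^2v_iv_j\le dV^2+\frac{4dD^4P(R_\circ)^{2-4/p}}{n_\circ(\ell-1)} .
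$$
The last term occurs only in (b) and (d), where $n_\circ(\ell-1)\ge n^2/(8k)$. The hypotheses on $n$ therefore give $\mathbb EF_2^2\le2\kappa^2\beta^4$.

By Chebyshev's inequality, with probability at least $0.9$ the event $E$ holds and $|F_1|,|F_2|\le20\kappa\beta^2$. The total error is then at most $90\kappa\beta^2<\beta^2/4$. ∎

### A.2 Proof of Lemma 4

In schedule (b), the sum defining $\Delta$ is empty. In schedule (a), combine $\|b_i\|\le D(2\varepsilon)^{1/q}/n$ with $\mathbb E\|M_i\|^2\le dV$ and (A.1).

For (c) and (d), we use the martingale Fuk–Nagaev inequality (Fuk, 1973; see also Fan et al., 2017). Let $Z_j$ be real martingale differences. Suppose that their conditional second and $p$-th absolute moments are bounded by deterministic numbers $\sigma_j^2$ and $m_j$. Then, for $t>0$,
$$
\Pr\Big(\Big|\sum_jZ_j\Big|>t\Big)\le2\exp\left(-\frac{ct^2}{\sum_j\sigma_j^2}\right)+\frac{C\sum_jm_j}{t^p}. \tag{A.3}
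$$

Fix $a\le J$, $i\in I_a$ and $x\in R_a$, and take $Z_j=\langle x,\xi_j\rangle$ for $j<i$. By the ordering of the blocks, only shells $a'\ge a$ occur. The choice of block lengths gives
$$
\sum_j\sigma_j^2\lesssim D^2d\sum_{a'\ge a}4^{a-a'}\,\frac{2^{a'(4-p)}}{n_{a'}}\lesssim D^2\omega^2,\qquad \omega^2:=\frac{\Lambda\,2^{J(4-p)_+}d}{n}.
$$
In the last step, the first summand in the definition of $n_{a'}$ handles $p>4$, the second handles $p<4$, and the third handles $p=4$. Since the shells are disjoint and $n_{a'}\gtrsim n/(J+1)$, we also have
$$
\sum_jm_j\lesssim\sum_{a'}n_{a'}^{1-p}\int_{R_{a'}}|\langle x,x'\rangle|^p\,dP(x')\lesssim\left(\frac{J+1}n\right)^{p-1}D^p\|x\|^p .
$$

For a large constant $C_1$, set
$$
\tau=C_1D\omega\sqrt L+D\sqrt d\left(\frac{J+1}n\right)^{1/q}\varepsilon^{-1/p}.
$$
Integrating (A.3) over $t\ge\tau$ yields
$$
\mathbb E\big[(|\langle x,M_{i-1}\rangle|-\tau)_+\mid U\big]\lesssim\varepsilon\tau\left(1+\frac{\|x\|^p}{d^{p/2}}\right). \tag{A.4}
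$$

Finally, $b_i=n_a^{-1}\int_{R_a}x\,h_i\,dP$ and $|h_i|\le1$. So, however $h_i$ depends on $M_{i-1}$,
$$
|\Delta|\le\tau\hat\varepsilon+\sum_{a\le J}\frac1{n_a}\sum_{i\in I_a}\int_{R_a}(|\langle x,M_{i-1}\rangle|-\tau)_+\,dP(x).
$$
By (A.2), (A.4) and Lemma 2(3), $\mathbb E|\Delta|\lesssim\varepsilon\tau$. This is the claimed bound. ∎

### A.3 Proof of Theorem 5

Markov's inequality and (3.3) give $\Pr(\|X_1-\mu\|>10\sqrt d)\le0.02$. The check on $X_1$ therefore adds at most $0.02$ to the error under $H_0$, and it handles all alternatives with $\|\mu\|>20\sqrt d$.

Otherwise, it suffices to satisfy the hypotheses of Lemma 3 together with $\mathbb E|\Delta|\le\beta^2/100$. Indeed, we then have $|F-\|\mu\|^2|\le0.45\beta^2$ with probability at least $0.8$. On that event the threshold $\alpha^2/2$ gives the correct answer under both hypotheses. We verify these requirements using Lemma 4 and $D\alpha\le2\beta$.

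**Part 2.** Use schedule (a).

**Part 1.** If $\ell\ge2$, use schedule (b). If $\ell=1$, then $k\ge n$. The hypothesis gives $n\ge C^2d/\alpha^4$, so part 2 applies.

**Part 3.** Recall that $s_0=\sqrt{A/B}$. If $s_0\le1$ or $k\le2$, then $A\lesssim N$ and part 1 applies.

In the remaining cases we choose $2^J\lesssim s_*$. Then $J+1\lesssim L$ and $n\ge10(J+1)$. The hypothesis $n\ge CL\varepsilon d^{q/2}/\alpha^{2q}$ controls the second term in Lemma 4. The first term is controlled once $n$ exceeds a large multiple of $L_p2^{J(4-p)_+}B$.

- Suppose $p\ge4$ or $s_0\ge s_*$. Then $N\ge s_*^{(4-p)_+}B$. Use schedule (c), with the least $J$ allowed by Lemma 3.
- Suppose $p<4$, $1<s_0<s_*$ and $\ell\ge2$. Then $N\ge s_0^{2-p}A=s_0^{4-p}B$, and $\ell\le n/2$ because $k\ge3$. Use schedule (d), with $J=\lceil\log_2s_0\rceil$.
- Suppose $p<4$, $1<s_0<s_*$ and $\ell=1$. Then $k\ge n$, so $n\ge CLs_0^{2-p}\sqrt{nd}/\alpha^2$. Since $\varepsilon\le s_*^{-p}$,
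$$
n\ge C^2L^2s_*^{4-2p}d/\alpha^4\ge C^2L^2s_*^{4-p}B .
$$
Schedule (c) applies as in the first case. ∎

## Appendix B. Proofs of the Lower Bounds

Let $\lambda=1/(4+4\|g_1\|_{L^p})$, where $g_1\sim\mathcal N(0,1)$. The classical bound $n^*\gtrsim\sqrt d/\alpha^2$ holds already for untruncated $\mathcal N(\mu,\lambda^2I)$ (Baraud, 2002).

For the other terms, we construct mixtures of admissible null and alternative experiments at total variation distance less than $1/3$. Put $d'=d-1$. Each instance has the form $P=P'\otimes\mathcal N(0,\lambda^2)$, with $P'$ on $\mathbb R^{d'}$ and $\nu_{P',p}\le1/2$. Hence $\nu_{P,p}\le1$.

### B.1 From Weights to Sets

**Lemma 10 (Fine Random Sets).** *Before each round, let a weight $w:\mathbb R^{d'}\to[0,1]$ with $\int w\,dP'\ge1-\varepsilon$ be chosen from $P'$ and the first $d'$ coordinates of the earlier samples. Consider the experiment that draws this round i.i.d. from*
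$$
\frac{wP'}{\int w\,dP'}\otimes\mathcal N(0,\lambda^2).
$$
*An adversary of Definition 1 can reproduce it to within arbitrarily small total variation distance.*

*Proof.* Transform the last coordinate into a uniform variable $t\in[0,1)$. Fix a large integer $H$. In each round, draw fresh uniform shifts $U_0,\dots,U_{H-1}\in[0,1)$ and put
$$
S=\big\{(x,t):\operatorname{frac}(Ht+U_{\lfloor Ht\rfloor})<w(x)\big\}.
$$
For every value of the shifts, $P(S)=\int w\,dP'$, and the pairs $(x_i,\lfloor Ht_i\rfloor)$ have the desired joint law. They are therefore independent of the shifts. If the integers $\lfloor Ht_i\rfloor$ are distinct, averaging over the shifts makes the fractional parts of the $Ht_i$ independent and uniform. They fail to be distinct with probability at most $n^2/H$. ∎

We may now work with weights and ignore the last coordinate.

### B.2 Proof of Theorem 6

**The instances.** Put
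$$
\eta=s^{-p},\qquad \rho=2\alpha s^{p-1}/\lambda,\qquad \delta=\varepsilon/\eta .
$$
The hypotheses give $\delta\le\rho\le1/2$. A draw from $P'_\theta$ is zero with probability $1-\eta$, and otherwise equals $\lambda sZ$ with $Z\sim\mathcal N(\theta,I_{d'})$. Its mean is $\lambda s^{1-p}\theta$, and $\nu_{P'_\theta,p}\le1/2$ when $\|\theta\|\le1$.

The null is $\theta=0$. For the alternative, draw $\theta\sim\mathcal N(0,\rho^2I/d')$. This is admissible whenever $\rho/2\le\|\theta\|\le2\rho$. Substitution gives
$$
s^{2-p}A\asymp\frac{\sqrt{kd}}{\eta\rho^2},\qquad s^{4-p}B\asymp\frac{d\delta^2}{\eta\rho^4}.
$$

Let $C_0$ be a large constant. If $\delta^2<C_0\rho^2/\sqrt d$, the second quantity is $O(\sqrt d/\alpha^2)$, and the classical bound suffices. Assume otherwise. Then $d\ge C_0^2$, so $\theta$ is admissible with probability at least $0.99$. We rule out every $n$ satisfying
$$
\eta n\le c_0\min\left\{\frac{\sqrt{kd}}{\rho^2},\frac{d\delta^2}{\rho^4}\right\}, \tag{B.1}
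$$
where $c_0$ is a small constant.

**Erasing a direction.** Let $\varphi$ be the standard normal density and $f(z)=\varphi(|z|+\delta)$. Then $\int f\ge1-\delta$, and $f(z)\le\varphi(z-b)$ whenever $|b|\le\delta$.

For a unit vector $u$ with $|\langle u,\theta\rangle|\le\delta$, give weight $1$ to the atom at zero, and give the point $\lambda sZ$ the weight
$$
\frac{f(\langle u,Z\rangle)}{\varphi(\langle u,Z-\theta\rangle)}\le1 .
$$
The removed mass is at most $\eta\delta=\varepsilon$. The resulting law has three properties.

- A sample is nonzero with a probability $\eta'\le\eta$ that does not depend on $\theta$.
- For a nonzero sample, $\langle u,Z\rangle$ has density $f/\int f$, which does not depend on $\theta$.
- Independently, the projection $\Pi Z$ onto $u^\perp$ is Gaussian with mean $\Pi\theta$ and identity covariance on $u^\perp$.

This description defines a law for every $\theta$ and $u$. We call it the *law with $u$ erased*.

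**The adversary.** Group the $r$ rounds into at most $d$ phases, each containing at most $\lceil r/d\rceil$ consecutive rounds. Since $r\ell\le2n$, every phase has length at most
$$
\ell'=1+n/k+4n/d .
$$
In the *ideal alternative*, phase $t$ is drawn from the law with $u_t$ erased. Here $u_t$ is the direction of the posterior mean $\hat\theta_t$ of $\theta$, given the earlier phases of this experiment. If $\hat\theta_t=0$, take $u_t=e_1$. Under the null, use the same function of the data to choose $u_t$. This is always within the budget, because $\theta=0$.

The informative observations are linear Gaussian measurements of $\theta$, with projections determined by the past. The posterior is therefore Gaussian. Its covariance $\Gamma_t$ satisfies
$$
\Gamma_t^{-1}=\frac{d'}{\rho^2}I+\sum_{j<t}K_j\Pi_j, \tag{B.2}
$$
where $K_j$ counts the nonzero samples in phase $j$ and $\Pi_j$ projects onto $u_j^\perp$.

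**The budget is rarely exceeded.** From (B.2), $\operatorname{tr}\Gamma_t\ge\rho^2-\rho^4\sum_{j<t}K_j/d'$. Hence
$$
\mathbb E\|\hat\theta_t\|^2=\rho^2-\mathbb E\operatorname{tr}\Gamma_t\le\rho^4\eta n/d'\le2c_0\delta^2 .
$$
Posterior means form a martingale, so Doob's inequality gives $\Pr(\max_t\|\hat\theta_t\|>\delta/2)\le8c_0$.

Given the past, $\langle u_t,\theta-\hat\theta_t\rangle$ is a centered Gaussian with variance at most $\rho^2/d'$. A union bound over the phases gives
$$
\Pr\Big(\max_t|\langle u_t,\theta-\hat\theta_t\rangle|>\delta/2\Big)\le2d\,e^{-C_0\sqrt d/16}\le0.01 .
$$
Thus, with probability at least $0.97$, $\theta$ is admissible and $|\langle u_t,\theta\rangle|\le\delta$ in every phase.

Replace an inadmissible $\theta$ by a fixed admissible one, and stop truncating if the inequality ever fails. This gives a mixture of admissible alternatives within total variation distance $0.03$ of the ideal one.

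**The experiments are close.** Condition on the past and on which samples of phase $t$ are nonzero. The coordinates along $u_t$ have the same law under both hypotheses. Under the null, the remaining coordinates are standard Gaussian.

Under the ideal alternative they are jointly Gaussian, and **their mean is zero, because $\Pi_t\hat\theta_t=0$**. Their covariance on $(u_t^\perp)^{K_t}$ is
$$
I+\mathbf 1\mathbf 1^{\top}\otimes\Pi_t\Gamma_t\Pi_t .
$$
The perturbation has rank at most $d'$ and eigenvalues in $[0,K_t\rho^2/d']$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the conditional Kullback–Leibler divergence from the null is at most $K_t^2\rho^4/(4d')$.

Each $K_t$ is binomial, so $\mathbb E\sum_tK_t^2\le\eta n(1+\eta\ell')$. The chain rule and (B.1) now give
$$
\mathrm{KL}\lesssim\frac{\rho^4\eta n}d+\frac{\rho^4(\eta n)^2}{kd}+\frac{\rho^4(\eta n)^2}{d^2}\le c_0\delta^2+c_0^2+c_0^2\frac{\delta^4}{\rho^4}\le3c_0 .
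$$
For small $c_0$, Pinsker's inequality and Lemma 10 put the two admissible mixtures at total variation distance less than $1/3$.

If $s=1$, then $\eta=1$, and every instance is Gaussian with covariance $\lambda^2I_d$. ∎

### B.3 Proof of Theorem 7

For $d=1$ the classical bound suffices, since $\varepsilon\le\alpha^2$. Otherwise let $\eta=4\alpha^2$. A draw from $P'$ is zero with probability $1-\eta$. With probability $\eta$ it equals $\pm\frac12\sqrt{d'/\eta}\,e_j$, where $j$ is uniform on $\{1,\dots,d'\}$.

Under the null, the sign is a fresh fair coin. Under the alternative it is $v_j$, where $v\in\{\pm1\}^{d'}$ is drawn once, uniformly. The second moment matrix is $I/4$ in both cases, and the alternative mean has norm $\sqrt\eta/2=\alpha$.

Before each round, remove the nonzero points on every axis already observed. If their mass exceeds $\varepsilon$, remove nothing. The sequence of observed axes, including the zeros, has the same law under both hypotheses.

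Each sample lands on a given axis with conditional probability at most $2\eta/d'$. The budget is exceeded only if more than $\varepsilon d'/\eta$ samples are nonzero. Also, at most $n(\ell-1)/2\le n^2/(2k)$ pairs of samples share a round. By Markov's inequality and a union bound, an axis is repeated with probability at most
$$
\frac{2\eta^2n}{\varepsilon d'}+\frac{2\eta^2n^2}{kd'} .
$$
Given a sequence of axes without repetition, the signs are independent and fair under both mixtures. The display therefore bounds their total variation distance. It is below $1/4$ when $n\le c\min\{A,\,d\varepsilon/\alpha^4\}$, and Lemma 10 completes the proof. ∎

## Appendix C. Proof of Proposition 9

For bounded $d$ the classical bound suffices, so assume that $d$ is large. Put
$$
s^{p-1}=\frac\lambda{2\alpha},\qquad \eta=s^{-p}\asymp\alpha^q,\qquad \rho=\frac{\eta s}{1-\eta}\asymp\alpha .
$$
Let $g\sim\mathcal N(0,I_d)$. A draw from $P^\pm_\theta$ is *short*, equal to $\lambda(\pm\rho\theta+g)$, with probability $1-\eta$. Otherwise it is *long*, equal to $\lambda s(\theta+g)$.

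The means of $P^-_\theta$ and $P^+_\theta$ are $0$ and $4\alpha\theta$. Draw $\theta\sim\mathcal N(0,I/(4d))$. With probability at least $0.99$ we have $1/4\le\|\theta\|\le1$. Then both laws satisfy the moment bound and belong to $H_0$ and $H_1$ respectively.

We couple the two mixtures, using the same short and long labels in both.

1. By symmetry of the prior, the short points have the same joint law in the two mixtures. Make them identical.
2. Given the short points, the two posteriors of $\theta$ are Gaussians with the same covariance and opposite means $\pm z$. The computation after (B.2) gives $\mathbb E[\|z\|^2\mid\text{labels}]\le\rho^2n/d$. Draw $\theta^\pm=\pm z+\xi$ with a common centered Gaussian $\xi$.
3. Couple each pair of long points maximally and independently. By Pinsker's inequality, the two points differ with probability at most $\|\theta^+-\theta^-\|/2=\|z\|$.

The expected number of disagreements is at most $\eta n\rho\sqrt{n/d}$. This is at most $\varepsilon n/100$ whenever $n\le c\,d\varepsilon^2/\alpha^{2+2q}$.

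Under either hypothesis, the adversary draws the other sample from its conditional law in this coupling. It deletes the disagreements if there are at most $\varepsilon n$ of them. With probability at least $0.97$, both parameters are admissible and the two retained sequences coincide. Replacing inadmissible parameters by fixed admissible ones gives mixtures at total variation distance at most $0.03$. Hence no test has error at most $1/3$ under both hypotheses. ∎
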